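# Exponential slowdown of two-step feedback preparation of entanglement with time delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching feedback can prepare entangled states from a continuous measurement record, but the longest delay it can accept has remained open. This paper considers bounded delayed laws that apply a mixing Hamiltonian whenever the delayed fidelity is below a fixed threshold, and are otherwise arbitrary. Both strategies of Liu, Dong, Kuang, Petersen and Yonezawa are of this type. For a constant delay $\tau$ and an initial state below the threshold, we prove that the mean state stays exponentially close to the maximally mixed state for a time exponential in $\tau$. For nondecreasing delays of slope at most $1/2$, convergence from any full-rank state fails with positive probability once the delay outgrows a fixed multiple of $\ln t$. The bang-bang-like law attains both orders on a class of $N$-qubit systems with inefficient measurement, and on those authors' two-qubit example at every positive efficiency. A law that waits for the result of each command needs a mean time only linear in $\tau$.

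*Key words:* Stochastic quantum systems; time delay; switching control; GHZ entanglement; oriented percolation.

## 1 Introduction

Bell and GHZ states are standard resources in quantum information, and measurement-based feedback can produce them from arbitrary initial states. A basic design has two steps [Mirrahimi & van Handel (2007)]. While the fidelity with the target is low, a constant Hamiltonian mixes the state. Once the fidelity has recovered, a second law lets the measurement complete the preparation. Without delay, exponential stabilisation of GHZ states is also known under suitable measurements [Liang et al. (2022)].

A real controller acts on an old filter state. Delayed switching laws were proposed in [Kashima & Nishio (2007)], [Ge et al. (2012)] and [Vu et al. (2012)]. A delay-dependent stability criterion appears in [Kashima & Yamamoto (2009)], and a discrete-time predictor in [Amini et al. (2013)]. The closest work is [Liu et al. (2021)], which gives a bang-bang-like law and a switching Lyapunov law for GHZ states under a degenerate observable. The two laws share their first step, and the second is intended to converge faster. That paper leaves open the maximal accepted delay and the case of a time-varying delay. Delay is also among the open problems in the review [Liang et al. (2026)]. To our knowledge, the growth of the preparation time of these laws with the delay has not been determined.

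This paper has two main results. Firstly, no choice of the second step can make the design fast at long delays. With a fixed threshold and input bound, preparation from a low-fidelity state takes time at least $e^{c\tau}$, except with exponentially small probability. A nondecreasing delay of slope at most $1/2$ can prevent convergence altogether if it outgrows a fixed multiple of $\ln t$. Secondly, under structural assumptions that cover the two-qubit example of [Liu et al. (2021)], the bang-bang-like law matches both orders. For that example, the maximal accepted delay among sufficiently long delays of this type is therefore of order $\ln t$.

The cause is that a late command mixes a state which may already have recovered, and so provokes further commands. Links between delayed stochastic systems and directed percolation were found in other models by [Dahmen et al. (2008)] and [Faggian et al. (2018)]. Our proof uses a block construction [Durrett (1995)] and adapts the path argument of [Dirr et al. (2010)].

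Section 2 introduces the model. Sections 3 and 4 prove the lower and upper bounds. Section 5 removes the slowdown by a waiting period, and Section 6 concludes.

## 2 System model and control task

The filter state of $N\ge2$ qubits, with $n=2^N$, obeys

$$d\rho_t=-i[H(u(t)),\rho_t]dt+\Gamma\mathcal D[A]\rho_t\,dt+\sqrt{\eta\Gamma}\,\mathcal H[A]\rho_t\,dW_t.\tag{1}$$

Here $H(u)=H_0+H_1+uH_2$, $\Gamma>0$, $0<\eta\le1$, and

$$\mathcal D[A]\rho=A\rho A-\tfrac12\{A^2,\rho\},\qquad \mathcal H[A]\rho=\{A,\rho\}-2\,\mathrm{Tr}(A\rho)\rho .$$

The process $W_t$ is a Wiener process in the observation filtration $\mathcal F_t$. Put $\psi_\pm=(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$. The target is $\rho_d=|\psi_+\rangle\langle\psi_+|$, and the observable is $A=\mathrm{diag}\{\lambda_d,\lambda_2,\dots,\lambda_{n-1},\lambda_d\}$ with $\lambda_j\ne\lambda_d$. We use the design conditions of [Liu et al. (2021)] in the following form.

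- **(A1)** $\psi_+$ is an eigenvector of $H(0)$, and $\psi_-$ is not.
- **(A2)** Only scalar matrices commute with both $A$ and $H(1)$.

With $F_t=\mathrm{Tr}(\rho_t\rho_d)$ and $\sup\emptyset=0$, the *preparation time* is

$$T=\sup\{t\ge0:F_t\le1/2\}.$$

All delays are deterministic and satisfy

$$\tau_0:=\tau(0)>0,\qquad 0\le\tau(t)-\tau(s)\le(t-s)/2\quad(0\le s\le t).\tag{2}$$

Let $g(t)=t-\tau(t)$ and $\phi=g^{-1}$, so that a command computed at time $s$ arrives at time $\phi(s)$. By (2), $\phi$ multiplies lengths by a factor between $1$ and $2$, and $\phi(s)-s=\tau(\phi(s))\le2\tau(s)$ for $s\ge0$. We call $[s,\phi(s)]$ a *window* and write $\phi^j$ for the iterates of $\phi$.

A law is *admissible* if $|u|\le\bar u$ and $u(t)$ is a measurable function of time and the history up to $g(t)$. The initial history on $[-\tau_0,0]$ is a continuous path, taken to be constant when only $\rho_0$ is specified. Equation (1) is then solved window by window.

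The laws of [Liu et al. (2021)] use a parameter $0<\gamma<1/n^2$ and a switch. The switch is on when $F\le\sqrt{\gamma/2}$, is off when $F>\sqrt\gamma$, and keeps its position in between, initially on. If it was on at time $g(t)$, then $u(t)=1$. Otherwise the *bang-bang-like law* takes $u(t)=0$, and the *switching Lyapunov law* takes $u(t)=-\kappa\,\mathrm{Tr}(i[H_2,\rho_{g(t)}]\rho_d)$ with a gain $\kappa>0$.

Let $\Phi_{s,t}$ be the propagator of $\dot\rho=-i[H(u),\rho]+\Gamma\mathcal D[A]\rho$ for the realised input. It is positive, preserves the trace and fixes $I$. The input on a window is known at the start of that window. Hence, for a stopping time $s\ge0$ and an $\mathcal F_s$-measurable $t\in[s,\phi(s)]$,

$$\mathbb E[\rho_t\mid\mathcal F_s]=\Phi_{s,t}(\rho_s).\tag{3}$$

In particular, $\hat\rho_s:=\Phi_{s,\phi(s)}(\rho_s)$ is the predicted state on which the command computed at $s$ will act.

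An interval is *mixing* if its propagator maps every state to a matrix $\ge I/(2n)$. If $[s,t]$ contains $j$ non-overlapping mixing intervals, then

$$\Phi_{s,t}(\rho)\ge(1-2^{-j})I/n,\qquad\|\Phi_{s,t}(\rho)-I/n\|_1\le2^{1-j}.\tag{4}$$

Indeed, a bound $\rho\ge\alpha I/n$ is preserved by every propagator. Writing $\rho=\alpha I/n+(1-\alpha)\rho'$ shows that a mixing interval halves $1-\alpha$.

An admissible law is *reactive* if there are $D>0$, $\beta\in(0,1)$, a closed set $B$ of states, and an eigenprojection $\Pi$ of the largest or smallest eigenvalue of $A$, such that:

1. $B$ contains every state with $\mathrm{Tr}(\Pi\rho)\ge1-\beta$;
2. an interval of length $D$ is mixing whenever $\rho_{g(t)}\in B$ for all $t$ in it.

**Remark 1.** By (A2), the averaged dynamics with $u=1$ converges to $I/n$ [Frigerio (1978)]. Thus $u=1$ is mixing over some fixed time $D$. Take an extreme eigenvalue other than $\lambda_d$, $\beta=\sqrt{\gamma/2}$ and $B=\{F\le\beta\}$. Then both laws above are reactive, as is every admissible law with the same first step.

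Below, $c$ and $C$ denote positive constants that do not depend on the delay and may change between formulas.

## 3 Lower bound for reactive control with time delay

The arguments of this section apply in any dimension $n$ and to any non-scalar Hermitian $A$.

### 3.1 Propagation of commands

We first show that the measurement noise can overcome any bounded input.

**Lemma 2.** *Let $\Pi$ be the eigenprojection of an extreme eigenvalue $\lambda$ of $A$, and let $z_t$ be either $\mathrm{Tr}(\Pi\rho_t)$ or $1-\mathrm{Tr}(\Pi\rho_t)$. Let $\delta>0$ and let $\ell:[0,\infty)\to[\delta,1-\delta]$ be Lipschitz. There is $C$ such that, for every adapted input bounded by $\bar u$, every finite stopping time $s$ and every $h\ge0$,*

$$\mathbb P\big(z_{s+t}>\ell(t)\text{ for }0\le t\le h\mid\mathcal F_s\big)\ge\delta^2e^{-Ch}\quad\text{on }\{z_s\ge\ell(0)+\delta\}.$$

*Proof.* The drift of $Y_t=z_{s+t}-\ell(t)$ is bounded in modulus by a constant $b$. Its diffusion coefficient is

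$$\sigma=\pm2\sqrt{\eta\Gamma}\,(\lambda-\mathrm{Tr}(A\rho))\,\mathrm{Tr}(\Pi\rho).$$

Since $\lambda$ is extreme, $|\sigma|\ge cz(1-z)$. Hence $|\sigma|\ge\sigma_0>0$ when $0\le Y\le\delta/2$. For $Y\ge0$, the drift of $Y^2$ is therefore at least $\sigma^2-2bY\ge-CY^2$, with $C=\max\{b^2/\sigma_0^2,4b/\delta\}$.

Thus $e^{Ct}Y_t^2$, stopped at the first zero of $Y$, is a submartingale. The claim follows from $Y_0\ge\delta$ and $Y\le1$. ∎

Fix a reactive law. An *alarm* is a closed interval of length $D$ throughout which $\rho_t\in B$. An alarm $[a,a+D]$ makes $[\phi(a),\phi(a)+D]$ mixing.

Conversely, mixing creates alarms. Let $s$ be a stopping time, let $a\le\phi(s)$ be $\mathcal F_s$-measurable, and suppose that $[s,a]$ contains a mixing interval. By (3) and (4), $\mathrm{Tr}(\Pi\rho_a)$ has conditional mean at least $1/(2n)$. It is therefore at least $1/(4n)$ with conditional probability at least $1/(4n)$. Apply Lemma 2 with $\ell$ moving linearly from $1/(8n)$ to $1-\beta$ in time $D$ and then remaining constant. This gives a constant $p\in(0,1)$ such that

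$$\mathbb P\big([a+D,a+2D]\text{ is an alarm}\mid\mathcal F_s\big)\ge p.\tag{5}$$

For a compact interval $J$, let $\nu(J)$ be the largest number of non-overlapping alarms in $J$. We select these alarms greedily from the left.

**Lemma 3.** *Let $J,J'$ be deterministic intervals in one window, with $J'$ to the right of $J$, and put $s=\min\phi J$.*

*(i) On $\{\nu(J)\ge6\}$, and without reference to $J'$,*
$$\mathbb P\big(\nu(\phi J)<p\,\nu(J)/8\mid\mathcal F_s\big)\le e^{-p\nu(J)/32}.$$

*(ii) If $|J'|\ge(k+1)D$ for a positive integer $k$, then on $\{\nu(J)\ge1\}$,*
$$\mathbb P\big(\nu(\phi J')<pk/2\mid\mathcal F_s\big)\le1-p/2.$$

*Proof.* (i) The starting times $a_1,\dots,a_\nu$ of the alarms in $J$ are $\mathcal F_s$-measurable. Hence the $b_j=\phi(a_j)$ are stopping times, with spacings at least $D$.

For $j=1,4,7,\dots$ with $j\le\nu-2$, the intervals $[b_j,b_j+3D]$ lie in $\phi J$ and do not overlap. The first third of each is mixing. By (5), its last third is an alarm with probability at least $p$ given $\mathcal F_{b_j}$. So $\nu(\phi J)$ stochastically dominates a binomial variable with $\lfloor\nu/3\rfloor\ge\nu/4$ trials and success probability $p$. Chernoff's inequality gives (i).

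(ii) The interval $\phi J$ contains a mixing interval, and $\phi J'\subset[s,\phi(s)]$. Apply (5) at $a=\min\phi J'+jD$ for $0\le j<k$. The number of resulting alarms is at most $k$ and has conditional mean at least $pk$. It is therefore at least $pk/2$ with probability at least $p/2$. ∎

### 3.2 Construction of the percolation model

By (i), a large group of alarms survives for many windows. By (ii), in each of these windows it has a fixed chance of creating a much larger group nearby.

Put $\theta=p/8$ and $\varepsilon=12^{-20}$. Choose successively integers $R\ge1$, $m_0\ge6$ and $k$ such that

$$3(1-p/2)^R\le\frac\varepsilon2,\qquad4Re^{-pm_0/32}\le\frac\varepsilon2,\qquad\theta^R\,\frac{pk}2\ge m:=\theta^{-R}m_0,\tag{6}$$

and $K:=(k+1)D\ge1$. Assume that $\tau_0\ge20K$.

For each level $r\ge0$, we partition a window $[t_r,\phi(t_r)]$ into consecutive deterministic cells $J_{r,0},\dots,J_{r,M_r-1}$ of length at least $K$. At level $0$, divide $[-\tau_0,0]$ into $M_0=\lfloor\tau_0/K\rfloor$ equal cells. Given level $r$, the list

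$$J_{r,3},\dots,J_{r,M_r-1},\ \phi J_{r,0},\ \phi J_{r,1},\ \phi J_{r,2}\tag{7}$$

also partitions a window. If some member has length at least $2K$, halve the first such member. Call the resulting cells $\tilde J_{r,0},\dots,\tilde J_{r,M_{r+1}-1}$, and set $J_{r+1,x}=\phi^R\tilde J_{r,x}$. With $L_r=M_r-4$, we have

$$L_{r+1}-L_r\in\{0,1\},\qquad t_{r+1}\ge\phi^R(t_r),\qquad t_r\ge(r-1)\tau_0.\tag{8}$$

A *site* is a pair $(r,x)$ with $0\le x<L_r$. Its *neighbouring indices* are the integers $x'\ge0$ with $|x'-x|\le1$. For these indices,

$$\tilde J_{r,x'}\subset J_{r,x+1}\cup\dots\cup J_{r,x+4}.$$

The site is *active* if $\nu(J_{r,x})\ge m$. It is *bad* if at least one of the following holds.

1. For some $0\le j<R$, one of the intervals $J=\phi^jJ_{r,x}$ or $J=\phi^j\tilde J_{r,x'}$, with $x'$ neighbouring, has $\nu(J)\ge m_0$ and $\nu(\phi J)<\theta\nu(J)$.
2. For some neighbouring $x'$ and every $0\le j<R$, we have $\nu(\phi^jJ_{r,x})\ge1$ and $\nu(\phi^{j+1}\tilde J_{r,x'})<pk/2$.

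Other sites are *good*. A good active site satisfies

$$\nu(\phi^jJ_{r,x})\ge m_0\ \ (0\le j\le R),\qquad\nu(J_{r+1,x'})\ge m\ \text{ for all neighbouring }x'.\tag{9}$$

The first bound holds because condition 1 fails. Since condition 2 also fails, some $\phi^{j+1}\tilde J_{r,x'}$ contains at least $pk/2$ alarms. The failure of condition 1 and (6) then give the second bound.

We also have, for every finite set $\Sigma$ of sites,

$$\mathbb P(\text{all sites of }\Sigma\text{ are bad})\le\varepsilon^{|\Sigma|/5}.\tag{10}$$

To prove this, keep at least $|\Sigma|/5$ sites whose indices $x$ agree modulo $5$. For these sites the time intervals

$$\phi^{j+1}(J_{r,x}\cup\dots\cup J_{r,x+4}),\qquad0\le j<R,$$

do not overlap, by construction and (8). In conditions 1 and 2, each event with index $j$ is decided by the end of the corresponding interval. Lemma 3 bounds its conditional probability at the start of that interval.

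Now assign to each retained site one reason for being bad. There are at most $4R$ reasons of the first kind and three of the second. Conditioning in chronological order multiplies the bounds of Lemma 3. Summing over assignments gives a factor of at most $4Re^{-pm_0/32}+3(1-p/2)^R\le\varepsilon$ per retained site, which proves (10).

### 3.3 Analysis of the preparation time

**Theorem 4.** *There are $c,C,a_1>0$, depending only on the system and on $\bar u,\beta,D$, such that the following holds for every delay satisfying (2) and every reactive law.*

*(a) Suppose that the initial history lies in $B$. With probability at least $1-Ce^{-c\tau_0}$, for all $0\le s\le e^{c\tau_0}$,*

$$\rho\text{ visits }B\text{ during }[s,\phi(s)],\qquad\|\hat\rho_s-I/n\|_1\le Ce^{-c\tau_0}.\tag{11}$$

*(b) Suppose in addition that $\tau(t)\ge a_1\ln t$ for $t\ge1$. With probability at least $1-Ce^{-c\tau_0}$, (11) holds for all $s\ge0$ and $\hat\rho_s\to I/n$.*

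*(c) For any initial history with $\mathrm{Tr}(\Pi\rho_0)>0$, suppose that $\liminf_{t\to\infty}\tau(t)/\ln t>a_1$. With positive probability, $\rho$ visits $B$ at arbitrarily large times and $\hat\rho_s\to I/n$.*

*Proof.* By enlarging $C$, we may assume $\tau_0\ge20K$ in (a) and (b). Then $L_0\ge\max\{16,\tau_0/(2K)\}$. Every site of level $0$ is active, since its cell contains at least $k\ge m$ alarms.

**Step 1.** A *crossing* is a self-avoiding path from the column $x=0$ to a point $(r,L_r)$, all of whose earlier points are sites. It may use *forward* steps $(r,x)\to(r,x+1)$ and *diagonal* steps $(r,x)\to(r\pm1,x-1)$. Call it *bad* if at least half of its forward steps start at bad sites.

A crossing that ends at $(r,L_r)$ with $d$ diagonal steps has $L_r+d$ forward steps. If its length is $l$, it thus has at least $l/2$ forward steps. There are at most $3^l$ such paths, and at most $2^l$ choices of the forward steps that start at bad sites. By (10),

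$$\mathbb P(\text{a bad crossing ends at level }r)\le\sum_{l\ge L_r}6^l\varepsilon^{l/20}=2^{1-L_r}.\tag{12}$$

**Step 2.** Suppose that no bad crossing ends at a level $\le q$. We show that the set $Z$ of good active sites at level $q$ has more than $L_q/2$ elements.

Assume that $|Z|\le L_q/2$. Consider paths from column $0$, within levels $0,\dots,q$, whose forward steps all start at bad sites or in $Z$. If one reached a point $(r,L_r)$, stopping it at the first such point and erasing loops would give a crossing. If this crossing avoids level $q$, it is bad. If it visits level $q$, it has at least

$$L_r+q-r\ge L_q\ge2|Z|$$

forward steps, so again it is bad. Both cases are excluded. By (8), diagonal steps from sites with $x\ge1$ lead to sites, so these paths reach only sites.

Let $f(r)$ be the largest index reached at level $r$. By maximality, $(r,f(r))$ is good and is not in $Z$. The diagonal steps give $|f(r+1)-f(r)|\le1$. Starting from level $0$, (9) shows that every $(r,f(r))$ is active. Then $(q,f(q))\in Z$, a contradiction.

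**Step 3.** Under the hypothesis of Step 2, let $s\in[t_q,t_{q+1}]$. Recall that $t_{q+1}=\phi^R(\min J_{q,3})$. For all but at most three indices $x$, the window $[s,\phi(s)]$ contains a whole cell $\phi^jJ_{q,x}$ with $0\le j\le R$. Hence (9) gives

$$\nu([s,\phi(s)])\ge L_q/2-3\ge1.$$

The next window contains at least as many mixing intervals. By (4),

$$\|\hat\rho_{\phi(s)}-I/n\|_1\le2^{4-L_q/2}.\tag{13}$$

Take $q^*=\lceil2^{L_0/2}\rceil$. By (12), these conclusions hold for all $q\le q^*$, except with probability at most $4\cdot2^{-L_0/2}$. Since $\phi(t_0)=0$ and $t_{q^*+1}\ge2^{L_0/2}$, part (a) follows with $c=\ln2/(4K)$.

**Step 4.** Put $a_1=8K$. In case (b), for $r\ge1$ the window in (7) has length at least $\tau(\phi(t_r))\ge\tau(r)\ge8K\ln r$. So a cell is halved whenever $M_r\le4\ln r$. We have $M_0\ge20$, and $4\ln(1+1/r)\le1$ for $r\ge4$. Induction therefore gives $M_r\ge4\ln r-1$. Consequently

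$$\sum_{r\ge0}2^{1-L_r}\le C\,2^{-L_0/2}\Big(1+\sum_{r\ge1}r^{-2\ln2}\Big)\le Ce^{-c\tau_0}.$$

Outside an event of this probability, Step 3 applies at every level. Since $L_r\to\infty$, (13) proves (b).

For (c), choose $t^*$ so large that $g(t^*)\ge1$, $Ce^{-c\tau(t^*)}<1$, and $\tau(t)\ge a_1\ln t$ for $t\ge t^*$. By Lemma 2, the state lies in $B$ throughout $[1,t^*]$ with positive probability. Condition on such a history and apply (b) with time origin $t^*$. ∎

**Remark 5.** Consider a law of Remark 1, a constant delay $\tau$, and $F_0\le\sqrt{\gamma/2}$. Part (a) gives

$$\mathbb P(T\ge e^{c\tau})\ge1-Ce^{-c\tau}.$$

Choosing the output time from the delayed record does not help. For any stopping time $s\le e^{c\tau}$, (3) and (11) give $\|\mathbb E\rho_{s+\tau}-I/n\|_1\le3Ce^{-c\tau}$. For large $\tau$, this output state is separable [Braunstein et al. (1999)].

**Remark 6.** Switching is not essential. Suppose that $\Pi$ has rank one and $u(t)=f(\rho_{g(t)})$ with $f$ continuous. If only scalars commute with $A$ and $H(f(\Pi))$, continuity of the propagator in the input makes this law reactive. For a spin with $A=J_z$ and $H(u)=uJ_y$, this covers every fixed continuous law that globally stabilises an eigenstate other than $\Pi$, because such a law must have $f(\Pi)\ne0$.

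## 4 Upper bound for bang-bang-like control with time delay

We now show that the orders in Theorem 4 cannot be improved. The convergence argument in [Liu et al. (2021), Theorem 1] applies a supermartingale estimate for $u=0$ without accounting for commands still in transit. We do not rely on it, since removing those commands is the main task here.

Besides (A1) and (A2), we assume the following.

- **(A3)** $\lambda_d$ is the largest eigenvalue of $A$. The vectors $|0\cdots0\rangle$ and $|1\cdots1\rangle$ are eigenvectors of $H_2$ with different eigenvalues, and $\langle0\cdots0|H(0)|1\cdots1\rangle=0$.
- **(A4)** Either $\eta<1$, or the system is the example (17) below.

Let $P$ project onto the span of $\psi_\pm$, and put $Q=I-P$ and $w=\mathrm{Tr}(P\rho)$. Then $F=w/2+\mathrm{Re}\,\rho_{1n}$ and $\|Q\rho\|\le\sqrt{1-w}$. By (A1) and (A3), $PH(0)P$ is a multiple of $P$. Hence $PH(u)P$ is diagonal, and its two entries on the range of $P$ differ when $u=1$. Define

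$$G=\{\rho:\ w>0.99,\ |\rho_{1n}|<0.01\}.$$

The next two results concern constant inputs and are proved in the Appendix.

**Lemma 7.** *Assume (A1) and $u\equiv0$. Then $F_t$ is a martingale. For each $\delta>0$, uniformly in $\rho_0$,*

$$\mathbb P\big(F_t\in[\delta,1-\delta]\text{ for some }t\ge h\big)\le C_\delta e^{-ch}.$$

**Proposition 8.** *Assume (A1)–(A4) and $u\equiv1$. There is $h_0\ge1$ such that, for all $\rho_0$ and $h\ge h_0$,*

$$\mathbb P(\rho_t\in G\text{ for }h_0\le t\le h)\ge e^{-Ch}.$$

**Theorem 9.** *Assume (A1)–(A4) and fix $0<\gamma<1/n^2$. There are $C,a_0>0$ such that the bang-bang-like law has the following properties for every initial state and every delay satisfying (2) with $\tau_0\ge h_0$.*

*(a) For a constant delay, $\mathbb ET\le e^{C\tau}$.*

*(b) If $\limsup_{t\to\infty}\tau(t)/\ln t<a_0$, then $\rho_t\to\rho_d$ with probability $1$.*

*Proof.* Let $s$ be a stopping time with $F_s\le1/2$. In Steps 1–3 we construct an event on which the switch is eventually off for good. Probabilities and expectations are conditional on the past.

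**Step 1.** There is $\delta>0$ such that, with probability at least $\delta$, we have $w\le1-\delta$ at some time in $[s,s+1]$.

Suppose that this fails for a given $\delta$. Then $w_s>1-\delta$, and $\mathbb E\|Q\rho_t\|\le\sqrt{2\delta}$ on $[s,s+1]$. By (A1) and (A3), $QH(u)\psi_+=0$, while $\chi=QH(u)\psi_-$ is nonzero and independent of $u$. Therefore $x(t)=\mathbb E\langle\chi|\rho_t|\psi_-\rangle$ satisfies

$$x=O(\sqrt\delta),\qquad\dot x=-i\|\chi\|^2\,\mathbb E\langle\psi_-|\rho_t|\psi_-\rangle+O(\sqrt\delta).$$

The last expectation starts above $1/2-\delta$ and has a fixed Lipschitz constant. Integration over a short fixed interval gives a contradiction for small $\delta$.

**Step 2.** Put $b_1=\phi(s+2)$, $b_2=\phi(b_1)$ and $b_3=b_2+2h_0$. By Step 1 and Lemma 2 with $z=1-w$, we have $F\le w\le\sqrt{\gamma/2}$ on $[s+2,b_1]$ with probability at least $e^{-C\tau(s)}$. On this event, $u=1$ throughout $[b_1,b_2]$. By Proposition 8, the state then lies in $G$ on $[b_1+h_0,b_2]$ with probability at least $e^{-C\tau(s)}$.

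The input on $[b_2,b_3]$ may be irregular. The noise terms of $\rho_{1n}$ and $w$ are the same multiple of $\rho_{1n}$ and of $w$, respectively. So, for $w\ge0.98$, Itô's formula gives

$$d(\rho_{1n}/w)=-i\omega_t(\rho_{1n}/w)\,dt+O(\sqrt{1-w})\,dt,\qquad\omega_t\in\mathbb R.$$

Apply Lemma 2 to $z=w$, with $\ell$ rising from $0.98$ to $1-\delta'$ in time $\delta'$ and then remaining constant. With probability bounded below, $|\rho_{1n}|/w$ changes by only $O(\delta'+h_0\sqrt{\delta'})$ on $[b_2,b_3]$. For a small fixed $\delta'$, this keeps $F\ge2/5$.

**Step 3.** We now have $F\ge2/5$ on $[b_1+h_0,b_3]$, and $b_3\ge\phi(b_1+h_0)$. Since $\sqrt\gamma<1/3$, the input is zero after $b_3$ for as long as $F>1/3$. A martingale in $[0,1]$ that starts at or above $2/5$ stays above $1/3$ with probability at least $1/10$. By Lemma 7, there is a fixed $h_1$ such that $F>1/2$ on $[b_3+h_1,\infty)$ with probability at least $1/20$.

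Write $b(s)=b_3+h_1$. Steps 1–3 and (2) give

$$\mathbb P\big(F>1/2\text{ on }[b(s),\infty)\mid\mathcal F_s\big)\ge e^{-C_1\tau(s)},\qquad\phi(b(s))\le s+C\tau(s).\tag{14}$$

**Step 4.** Let $s_0$ be the first time at which $F\le1/2$, and let $s_{j+1}$ be the first such time at or after $b(s_j)$. By (14), on $\{s_j<\infty\}$,

$$\mathbb P(s_{j+1}=\infty\mid\mathcal F_{s_j})\ge e^{-C_1\tau(s_j)}.\tag{15}$$

The input vanishes on $[\phi(b(s_j)),s_{j+1})$. Hence Lemma 7 gives

$$\mathbb P\big(\phi(b(s_j))+h<s_{j+1}<\infty\mid\mathcal F_{s_j}\big)\le Ce^{-ch}.\tag{16}$$

Likewise, $\mathbb P(\phi(0)+h<s_0<\infty)\le Ce^{-ch}$. If $s_j$ is the last finite term, then $T\le b(s_j)$. For a constant delay, (14)–(16) therefore imply

$$\mathbb ET\le C\tau\Big(1+\sum_j\mathbb P(s_j<\infty)\Big)\le C\tau\,(1+e^{C_1\tau}),$$

which proves (a).

For (b), take $a_0=1/(3C_1)$ and consider the event that all $s_j$ are finite. By (16) and the Borel–Cantelli lemma, $s_{j+1}\le s_j+C\ln s_j+j$ for all large $j$. Thus $s_j\le j^3$ eventually, and the bound in (15) is eventually at least $1/j$. Lévy's conditional Borel–Cantelli lemma shows that the event has probability zero. So eventually $F>1/2$ and $u=0$, and Lemma 7 gives $F_t\to1$. ∎

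### 4.1 A two-qubit example

The example of [Liu et al. (2021)] is

$$H_0=A=\sigma_z\otimes\sigma_z,\qquad H_1=I\otimes\sigma_x-\sigma_x\otimes I,\qquad H_2=\sigma_z\otimes I.\tag{17}$$

In the basis $\psi_+$, $\psi_-$, $(|01\rangle-|10\rangle)/\sqrt2$, $(|01\rangle+|10\rangle)/\sqrt2$, we have $A=\mathrm{diag}\{1,1,-1,-1\}$ and

$$H(u)=\begin{bmatrix}1&u&0&0\\u&1&2&0\\0&2&-1&u\\0&0&u&-1\end{bmatrix}.\tag{18}$$

Conditions (A1) and (A3) are immediate. A matrix commuting with $A$ and $H=H(1)$ also commutes with $PHP$ and $PHQHP$, so it is scalar on the range of $P$. The same holds for $Q$. The two scalars agree because $PHQ\ne0$, which proves (A2). Theorems 4 and 9 now give the following.

**Corollary 10.** *Consider (17) under the bang-bang-like law, with fixed $\Gamma>0$, $0<\eta\le1$, $0<\gamma<1/16$ and $\rho_0=|01\rangle\langle01|$. For all sufficiently large constant delays,*

$$e^{c\tau}\le\mathbb ET\le e^{C\tau}.$$

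*For $\tau(t)=\tau_0+a\ln(1+t/(2a))$ with $\tau_0\ge h_0$, the state converges to $\rho_d$ with probability $1$ if $0<a<a_0$, and with probability less than $1$ if $a>a_1$.*

## 5 Control with a waiting period

For comparison, we apply the classical act-and-wait idea [Insperger (2006)] with the same Hamiltonians. Take $D$ from Remark 1 and put $e_0=0$. Define

$$s_j=\inf\{t\ge e_j:F_t\le1/(4n)\},\qquad e_{j+1}=\phi(s_j)+D.$$

Set $u=1$ on each $[\phi(s_j),e_{j+1}]$, and $u=0$ otherwise. This admissible law ignores low fidelity until its previous command has been executed.

**Proposition 11.** *Under (A1) and (A2), this law gives $\rho_t\to\rho_d$ with probability $1$ for every initial state and every delay satisfying (2). For a constant delay, $\mathbb ET\le C(1+\tau)$.*

*Proof.* Each pulse is mixing, so $\mathbb E[F_{e_{j+1}}\mid\mathcal F_{s_j}]\ge1/(2n)$. From $e_{j+1}$ until $s_{j+1}$, the fidelity is a martingale. Hence $\mathbb P(s_{j+1}=\infty\mid\mathcal F_{s_j})\ge1/(4n)$, and the mean number of pulses is at most $4n$.

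By Lemma 7, each $(s_j-e_j)\mathbf 1_{\{s_j<\infty\}}$ has a bounded conditional mean. After the last pulse, $F>1/(4n)$. The same lemma then gives $F_t\to1$ and a bounded mean contribution to $T$. For a constant delay, each pulse costs a further time $\tau+D$. ∎

The linear order is optimal in the worst case. For $\rho_0=I/n$ and any admissible law, (3) gives $\mathbb EF_\tau=1/n\le1/4$, so $\mathbb ET\ge\tau/2$.

## 6 Conclusions

With a fixed threshold and input bound, the first step of two-step feedback forces a preparation time exponential in the delay from low-fidelity states, whatever the second step does. Among delays satisfying (2), it also limits the accepted growth to order $\ln t$. The bang-bang-like law attains both orders under (A1)–(A4), and a waiting period removes both restrictions.

The constants are not optimised, and the lower bound says nothing about short delays. We have not proved an upper bound for the switching Lyapunov law, or for the bang-bang-like law without (A3) and (A4). Whether $\tau^{-1}\ln\mathbb ET$ has a limit, and whether $a_0$ and $a_1$ can be taken equal, remain open.

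## A Appendix

We use the linear form of (1) [Barchielli & Gregoratti (2009)]. For any real $\lambda$, we have $\rho_t=\sigma_t/\mathrm{Tr}\,\sigma_t$, where $\sigma_0=\rho_0$ and

$$d\sigma=\big(-i[H(u),\sigma]+\Gamma\mathcal D[A]\sigma\big)dt+\sqrt{\eta\Gamma}\,\{A-\lambda I,\sigma\}\,dy.\tag{19}$$

Here $y$ is a Wiener process under a reference measure $\mathbb Q$, and $d\mathbb P/d\mathbb Q=\mathrm{Tr}\,\sigma_t$ on $\mathcal F_t$.

### A.1 Proof of Lemma 7

This is the square-root argument used for exponential state reduction, as in [Liang et al. (2022)] and [Amini et al. (2023)]. Since $\rho_d$ commutes with $H(0)$ and $A$, $F_t$ is a martingale. Hence $Z_t=\sqrt{F_t(1-F_t)}$ is a supermartingale. We may assume $0<F_0<1$.

Take $\lambda=\lambda_d$ in (19) and put $A'=A-\lambda_dI$. Then $\mathrm{Tr}(\rho_d\sigma_t)=F_0$. The matrix

$$\sigma^\perp=(I-\rho_d)\sigma(I-\rho_d)/(1-F_0)$$

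also solves (19). Its trace $\xi_t$ is a $\mathbb Q$-martingale of mean $1$, and $\mathbb EZ_1=Z_0\,\mathbb E_{\mathbb Q}\sqrt{\xi_1}$.

Suppose that $\mathbb E_{\mathbb Q}\sqrt{\xi_1}=1$. Then $\xi\equiv1$ on $[0,1]$, so $\mathrm{Tr}(A'\sigma^\perp)\equiv0$. The martingale part of this identity gives $\mathrm{Tr}(A'^2\sigma^\perp)\equiv0$. Thus $\sigma^\perp\equiv|\psi_-\rangle\langle\psi_-|$, contradicting (A1).

By continuity and compactness in $\sigma_0^\perp$, there is $q<1$ with $\mathbb EZ_1\le qZ_0$ for all initial states. The Markov property gives $\mathbb EZ_h\le Ce^{-ch}$. The maximal inequality for nonnegative supermartingales finishes the proof. ∎

### A.2 Proof of Proposition 8

Write $H=H(1)$. Apply the support theorem [Stroock & Varadhan (1972)] to the Stratonovich form of (19). On any compact time interval, $\rho$ follows, to any prescribed accuracy and with positive probability, the normalised solution of

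$$\dot\sigma=\mathcal K\sigma+v(t)\mathcal A\sigma\tag{20}$$

for any piecewise constant $v$. Here

$$\mathcal K\sigma=-i[H,\sigma]+(1-\eta)\Gamma\mathcal D[A]\sigma-\eta\Gamma\{A^2,\sigma\},\qquad\mathcal A\sigma=\{A-\lambda_dI,\sigma\}.$$

Call an eigenvalue *dominant* if it is algebraically simple and exceeds all others in modulus. In Steps 1 and 2 we find a periodic $v$ whose period map $\Lambda$ has a dominant eigenvalue $\mu>0$, with an eigenvector $\rho_*$ that is a state whose normalised orbit lies in $G$.

**Step 1.** Let $\eta<1$ and take $v$ constant. The generator in (20) has the form

$$\sigma\mapsto X\sigma+\sigma X^\dagger+(1-\eta)\Gamma A\sigma A,$$

where $X+iH$ is a polynomial in $A$. By (A2), $X$ and $A$ have no nontrivial common invariant subspace. So the map at a small positive time is completely positive and irreducible.

For such a map, the spectral radius is an eigenvalue with a positive definite eigenvector. The eigenvalues of maximal modulus are simple and equal the spectral radius times the $d$-th roots of unity, for some $d\le n^2$ [Evans & Høegh-Krohn (1978)]. At small times all eigenvalues are near $1$, so $d=1$. We obtain a state $\rho_v$ with $(\mathcal K+v\mathcal A)\rho_v=\alpha_v\rho_v$, where $\alpha_v$ is the spectral abscissa.

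In the Hilbert–Schmidt inner product, $\mathcal A$ is self-adjoint and nonpositive, with kernel $\{\sigma:\sigma=P\sigma P\}$. The Bauer–Fike theorem and continuity of eigenvalues show that $\alpha_v$ stays bounded as $v\to\infty$. Hence every limit point $\rho_\infty$ of $\rho_v$ lies in this kernel.

Compressing the eigenvalue equation by $P$ shows that $[PHP,\rho_\infty]$ is a multiple of $\rho_\infty$. Its trace is zero, so it vanishes. Thus $\rho_\infty$ is diagonal with $w=1$, and $\rho_v\in G$ for large $v$.

**Step 2.** Let $\eta=1$ in example (17). Up to a scalar, (20) is then induced by $\dot\psi=(-iH-2vQ)\psi$. Consider $S(t)=Pe^{-iHt}P$ on the range of $P$. By (18), the entries $(11,12,22)$ of the symmetric blocks $PH^jP$, for $j=1,\dots,5$, are

$$(1,1,1),\quad(2,2,6),\quad(4,8,8),\quad(12,16,44),\quad(28,60,60).$$

Therefore

$$\begin{aligned}\mathrm{Tr}\,S&=2-2it-4t^2+2it^3+\tfrac73t^4-\tfrac{11}{15}it^5+O(t^6),\\ \det S&=1-2it-4t^2+4it^3+\tfrac{11}3t^4-\tfrac{12}5it^5+O(t^6),\\ \frac{4\det S}{(\mathrm{Tr}\,S)^2}&=1+t^2+\tfrac13t^4-\tfrac23it^5+O(t^6).\end{aligned}$$

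The last ratio would be real if the two eigenvalues had equal modulus. So $S(t)$ has a dominant eigenvalue for small $t>0$. Since $(S(t)-P)/t\to-iPHP$, the corresponding eigenvector is close, up to a phase, to $|00\rangle$ or $|11\rangle$.

Let one period consist of $v=0$ for time $t$, followed by $v=\epsilon^{-2}$ for time $\epsilon$. By Duhamel's formula, for $0\le s\le\epsilon$,

$$e^{-isH-2sQ/\epsilon^2}=e^{-2sQ/\epsilon^2}+O(\epsilon).$$

Thus the period matrix $U$ tends to $Pe^{-iHt}$ as $\epsilon\to0$. Choose $t$ small and then $\epsilon$ small. The matrix $U$ has a dominant eigenvalue, and the orbit of its eigenvector stays near $|00\rangle$ or $|11\rangle$. The map $\Lambda\sigma=U\sigma U^\dagger$ has the required properties.

**Step 3.** In both cases, $\mu^{-j}\Lambda^j\rho\to\mathrm{Tr}(E\rho)\rho_*$ uniformly in $\rho$, where $E\ge0$ and $\mathrm{Tr}(E\rho_*)=1$. Let

$$\mathcal C=\{\rho:\mathrm{Tr}(E\rho)\ge1/(4n)\}.$$

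Since $\mathbb E\rho_D\ge I/(2n)$ and $\mathrm{Tr}\,E\ge1$, the probability that $\rho_D\in\mathcal C$ is bounded below uniformly in $\rho_0$.

The maps $\mu^{-j}\Lambda^j$ are uniformly bounded. So there is a closed neighbourhood $\mathcal N\subset\mathcal C$ of $\rho_*$ in the state space from which the normalised solutions of (20) never leave $G$. Some multiple $h_2\ge1$ of the period maps $\mathcal C$ into the interior of $\mathcal N$.

Consider the probability of lying in this interior at time $h_2$, starting from $\mathcal C$. Consider also the probability of doing so without leaving $G$, starting from $\mathcal N$. Both are positive by the support theorem. They are probabilities of open sets of paths, and hence are lower semicontinuous in the initial state. By compactness they have a common lower bound $p_1>0$.

Put $h_0=D+h_2$. By the Markov property, the state lies in $G$ throughout $[h_0,h_0+jh_2]$ with probability at least $cp_1^{j+1}$. This proves the proposition. ∎
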